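# Convexity or Hardness: A Classification of Losses for Bilevel Learning of Sample Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning one weight per training sample from a validation set is a standard bilevel problem. We determine for which training losses it can be solved globally in polynomial time, assuming P ≠ NP. The classifiers are linear with a ridge penalty, and the dimension is part of the input. The loss may be any convex loss that is symmetric in the classes, differentiable at the origin, and decreasing there toward the true class.

With unrestricted positive weights and the hinge validation loss, the problem reduces to linear programming if the training loss is a strictly decreasing function of the centered score of the true class. It is NP-hard for every other loss, and ∃ℝ-hard for every differentiable loss that is not a function of this score alone. We also prove dichotomies for weights in $(0,1)$ and for reaching zero validation error.

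For the squared hinge support vector machine, deciding whether some weights give zero validation error is a linear program with two classes, and is ∃ℝ-complete with three or more. For softmax regression with three or more classes and unrestricted weights, deciding whether a given hinge validation loss can be reached is polynomial-time equivalent to the existential theory of the real exponential field.

## 1 Introduction

When training labels are unreliable, one can attach a weight to every sample and choose the weights by validation. This gives a bilevel problem in which the *leader* picks the weights and the *follower* trains a classifier. It has been studied for support vector machines (SVMs) [1–3]. Under the name *data hyper-cleaning*, it is a common benchmark for bilevel algorithms [4, 5]. The follower's problem is convex, but the algorithms used for the leader usually guarantee only stationarity. We ask when more is possible.

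Fix a number of classes $K\ge2$, and let $E=\{s\in\mathbb R^K: s_1+\dots+s_K=0\}$ be the space of centered scores. A classifier $(W,b)$ consists of a $K\times p$ matrix with columns in $E$ and an intercept $b\in E$. Its score at $x\in\mathbb R^p$ is $Wx+b$. We study

$$\min_{(c,W,b)}\ V(W,b)\quad s.t.\quad (W,b)\in S(c),\tag{1.1}$$

where $V$ measures validation performance, $c\in\mathbb R^N$, and $S(c)$ is the set of minimizers of

$$(P_c):\quad \min_{(W,b)}\ \frac12\|W\|^2+\sum_{i=1}^N e^{c_i}\,\ell_{y_i}(Wx_i+b).$$

Here $(x_i,y_i)\in\mathbb R^p\times[K]$ are the training samples, and $\ell_y:E\to\mathbb R$ is the loss for class $y$. We assume that every class occurs in the training set.

Huang, Nie, Wang and Zhong [1] treat (1.1) for the binary squared hinge SVM. They remove the lower-level multipliers by Lagrange multiplier expressions (LMEs) [6] and apply a penalty method aimed at stationary points. Ivanova and Ablin [7] show that warm-started methods can end at very sparse weights. Xiao and Chen [8] prove global convergence for a least squares model under additional assumptions.

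On the negative side, bilevel linear programs are NP-hard, even with one upper-level variable [9]. So is tuning the scalar Lasso parameter [10], and there are lower bounds for auditing least squares through fractional sample weights [11]. Each of these results concerns one particular model. We know of no earlier classification of (1.1) by its loss, and of no earlier ∃ℝ-hardness result for it. Hardness of that kind is known for neural networks [12, 13], whose training problem is itself nonconvex.

Our starting point is the LME of [1], which for the SVM reads $\lambda_i=e^{c_i}\xi_i$, with $\xi_i$ the slack of sample $i$. We use it in the opposite direction, eliminating the hyperparameters and keeping the multipliers. For the hinge loss, the weights that produce a given classifier were described in a similar way in [2]. After this elimination only the *direction* of the loss gradient matters. If the direction is constant, the problem is convex. If it is not, one training sample imposes a nonconvex constraint, and we show that such constraints can be combined freely.

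The principle that linear constraints plus one nonconvex relation cause hardness comes from constraint satisfaction over the reals [14, 15]. Those results assume semialgebraic or twice differentiable relations. Our classification needs neither assumption.

The main results are as follows.

- For every admissible loss (Definition 2.1), we decide whether (1.1) is polynomial-time solvable or NP-hard. We do this for zero validation error and for the hinge validation loss, with weights in $(0,\infty)$ or in $(0,1)$ (Theorem 3.1).
- With the hinge validation loss, (1.1) is ∃ℝ-hard for every differentiable admissible loss that is not a function of the true-class score alone (Theorem 3.2).
- For the squared hinge SVM and for softmax regression, reaching zero validation error is a linear program when $K=2$ and is ∃ℝ-hard when $K\ge3$. Without an intercept, the case $K\ge3$ is NP-hard even with one validation sample (Theorem 4.2).
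- For softmax regression with $K\ge3$, unrestricted weights and the hinge validation loss, decidability of (1.1) is equivalent to a positive answer to Tarski's exponential function problem (Theorem 4.3).

**Notation**

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf e_k$ is a coordinate vector, and $\mathbf 1$ is the vector of all ones. Put $u_y=\mathbf e_y-\mathbf 1/K$, so that $\langle u_y,s\rangle=s_y$ for $s\in E$. Gradients and subdifferentials of $\ell_y$ are taken in $E$. The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

## 2 Expressions of Trained Classifiers

**Definition 2.1.** *A loss $\ell=(\ell_1,\dots,\ell_K)$ is* admissible *if*

- *each $\ell_y$ is convex;*
- *$\ell_y(s)$ is unchanged when the same permutation is applied to the label $y$ and to the coordinates of $s$;*
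- *each $\ell_y$ is differentiable at $0$, with $-\nabla\ell_y(0)=\gamma u_y$ for some $\gamma>0$.*

*It is a* margin loss *if $\ell_y(s)=\varphi(s_y)$ for a univariate function $\varphi$. A margin loss is called nonincreasing, strictly decreasing or affine if $\varphi$ is.*

For $K=2$, the admissible losses are exactly the convex classification-calibrated margin losses [16]. For general $K$, two main examples are the squared hinge loss of Weston–Watkins type [17] and the softmax loss:

$$\ell_y(s)=\sum_{k\ne y}(1-s_y+s_k)_+^2,\qquad \ell_y(s)=\log\sum_{k=1}^K e^{s_k-s_y}.\tag{2.1}$$

Neither is a margin loss when $K\ge3$.

Let $\mathcal T=\bigcup_{c}S(c)$ be the set of *trained classifiers*. Let $\mathcal T^-=\bigcup_{c<0}S(c)$ be the subset obtained with weights in $(0,1)$, as under a sigmoid parametrization of the weights. Define

$$\Gamma_y(s)=\{-\alpha\zeta:\ \alpha>0,\ \zeta\in\partial\ell_y(s)\}.$$

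We call $\alpha$ the weight of the element $-\alpha\zeta$. Since $(P_c)$ is convex, $(W,b)\in\mathcal T$ if and only if there are multipliers $\Lambda_i\in E$ with

$$W=\sum_{i=1}^N\Lambda_ix_i^\top,\qquad \sum_{i=1}^N\Lambda_i=0,\qquad \Lambda_i\in\Gamma_{y_i}(Wx_i+b).\tag{2.2}$$

The same holds for $\mathcal T^-$ with all weights below one. In the model *without intercept*, we fix $b=0$ and drop the second equation.

Consider the following convex cone, which does not depend on the loss:

$$\mathcal C=\Big\{\Big(\sum_i\lambda_iu_{y_i}x_i^\top,\ b\Big):\ \lambda>0,\ \sum_i\lambda_iu_{y_i}=0,\ b\in E\Big\}.$$

Its equation says that the sum of the $\lambda_i$ is the same in every class, so $\mathcal C$ is nonempty.

**Theorem 2.2.** *Let $\ell$ be an admissible nonincreasing margin loss.*

*(i) The set $\mathcal T$ lies in the closure of $\mathcal C$. If $(W,b)\in\mathcal C$, then $(tW,tb)\in\mathcal T^-$ for all small $t>0$.*

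*(ii) If $\varphi$ is strictly decreasing, then $\mathcal T=\mathcal C$. A point of $\mathcal C$ is produced by the weights*

$$e^{c_i}=\lambda_i\big/\big|\varphi'\big((Wx_i+b)_{y_i}\big)\big|,\tag{2.3}$$

*where $\varphi'$ denotes any subgradient.*

*Proof.* We have $\partial\ell_y(s)=\partial\varphi(s_y)\,u_y$. Hence (2.2) gives $\Lambda_i=\lambda_iu_{y_i}$ with $\lambda_i\ge0$, and $\mathcal T$ lies in the closure of $\mathcal C$. Near $0$, all subgradients of $\varphi$ are close to $-\gamma$. For small $t$, the multipliers $t\lambda_iu_{y_i}$ therefore satisfy (2.2) at $(tW,tb)$, with weights $O(t)$. This proves (i).

In (ii), all subgradients of $\varphi$ are negative. Thus $\Gamma_y(s)$ is the open ray through $u_y$ for every $s$, and (2.2) is the definition of $\mathcal C$. ∎

In case (ii), problem (1.1) is a convex program in $(\lambda,b)$ for every convex $V$. The hyperparameters are then read off from (2.3), and $(P_c)$ never has to be solved. The next example shows what can go wrong for other losses.

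**Example 2.3.** Take two classes with labels $\pm1$ and a classifier $w\in\mathbb R^2$ without intercept. Let $y_1x_1=(1,0)$ and $y_2x_2=(2,1)$. For the logistic loss, the trained classifiers form the cone $\{w_1>2w_2>0\}$. For the loss $(1-yw^\top x)_+^2$, a multiplier is positive exactly when the margin of its sample is below one. The trained classifiers then form the set

$$\{w_1>2w_2>0,\ 2w_1+w_2<1\}\ \cup\ \{(w_1,0):\tfrac12\le w_1<1\}.$$

This is a triangle with a segment attached, and it is not convex.

## 3 A Classification of Losses for (1.1)

We fix $K$ and $\ell$. The input consists of rational training samples and rational validation samples $(\bar x_j,\bar y_j)$ in any dimension. Write $\bar s^j=W\bar x_j+b$. A validation sample is *correctly classified* if $\bar s^j_{\bar y_j}>\bar s^j_k$ for all $k\ne\bar y_j$. The hinge validation loss is

$$V(W,b)=\sum_j\sum_{k\ne\bar y_j}\big(1-\bar s^j_{\bar y_j}+\bar s^j_k\big)_+.\tag{3.1}$$

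We consider two decision versions of (1.1).

- **FIT.** Does some $(W,b)\in\mathcal T$ classify all validation samples correctly?
- **LOSS.** Given a rational $v$, does some $(W,b)\in\mathcal T$ have $V(W,b)\le v$?

The *capped* versions use $\mathcal T^-$ in place of $\mathcal T$. Theorem 2.2 suggests which losses are easy, and the next theorem shows that all others are hard. The proofs of the remaining theorems are in the Appendix.

**Theorem 3.1.** *Let $\ell$ be admissible.*

*(i) FIT and capped FIT are in P if $\ell$ is a nonincreasing margin loss. Otherwise both are NP-hard.*

*(ii) LOSS is in P if $\ell$ is a strictly decreasing margin loss. Otherwise it is NP-hard, and $\mathcal T$ is nonconvex for some training set.*

*(iii) Capped LOSS is in P if $\ell$ is an affine margin loss. Otherwise it is NP-hard.*

The hard losses divide further.

**Theorem 3.2.** *Let $\ell$ be admissible.*

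*(i) Suppose $\ell$ is a margin loss and the finite endpoints of $\arg\min\varphi$ are rational, or $\ell$ is piecewise linear with finitely many rational pieces. Then FIT and LOSS are in NP.*

*(ii) If $\ell$ is differentiable and is not a margin loss, then LOSS and capped LOSS are ∃ℝ-hard.*

*(iii) If $\ell$ is semialgebraic over $\mathbb Q$, then FIT, LOSS and their capped versions are in ∃ℝ.*

Both theorems also hold without the intercept. The reductions use only finitely many rational constants that depend on $\ell$, so no computability assumption on $\ell$ is needed. Their hardness is not caused by unattained infima (Remark A.4).

## 4 Application: SVMs and Softmax Regression

**Binary SVMs.** Take $K=2$ with labels $\pm1$. After a shift of $c$, the first loss in (2.1) gives the lower-level problem of [1]:

$$\min_{(w,b,\xi)}\ \frac12\|w\|^2+\frac12\sum_ie^{c_i}\xi_i^2\quad s.t.\quad y_i(w^\top x_i+b)\ge1-\xi_i,\ \ i\in[N].\tag{4.1}$$

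**Corollary 4.1.** *For the model (4.1), the following hold.*

*(i) Some weights give zero validation error if and only if the linear system*

$$\lambda\ge\mathbf 1,\quad \sum_i\lambda_iy_i=0,\quad w=\sum_i\lambda_iy_ix_i,\quad \bar y_j(w^\top\bar x_j+b)\ge1\ \ \forall j$$

*is feasible. One may take $e^{c_i}=t\lambda_i/\big(1-ty_i(w^\top x_i+b)\big)$ with small $t>0$.*

*(ii) If no hyperplane weakly separates the two training classes, then every hyperplane is the decision boundary of a trained classifier.*

*(iii) LOSS is NP-complete.*

*Proof.* Part (i) is Theorem 2.2(i), after scaling the strict inequalities. In (ii), the vectors $y_i(x_i,1)$ lie in no closed halfspace through the origin. Hence every $(w,0)$ is a strictly positive combination of them, $\mathcal C$ is the whole space, and Theorem 2.2(i) applies. Part (iii) follows from Theorems 3.1(ii) and 3.2(i). ∎

Thus, once flipped labels destroy weak separability, the smallest validation error in this model no longer depends on the training set.

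**Logistic and exponential margin losses.** For binary logistic regression, LOSS is in P with weights $e^{c_i}$ and is NP-hard with sigmoid weights. The tractable case extends to any number of classes through $\varphi(t)=\log(1+e^{-t})$ or $\varphi(t)=e^{-t}$. These multiclass margin losses are Fisher consistent [18]. They offer a replacement for softmax under which learning unrestricted weights is convex.

**Three or more classes.** For the losses (2.1), a third class makes even FIT hard for ∃ℝ.

**Theorem 4.2.** *Let $K\ge3$, and let $\ell$ be either loss in (2.1).*

*(i) FIT and capped FIT are ∃ℝ-hard. For the squared hinge loss they are ∃ℝ-complete.*

*(ii) In the model without intercept, FIT and capped FIT are NP-hard even with a single validation sample.*

By (i), unless NP = ∃ℝ, these problems have no polynomial-time reformulation as mixed-integer linear programs or as linear programs with complementarity constraints. By (ii), without an intercept it is NP-hard to tell whether the optimal validation error rate is $0$ or $1$.

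Let $\mathbb R_{\exp}=(\mathbb R,0,1,+,\cdot,<,\exp)$. Tarski asked whether its first-order theory is decidable. Macintyre and Wilkie [19] showed that this theory is decidable if its existential part is, and that Schanuel's conjecture implies decidability. We know of no unconditional answer.

**Theorem 4.3.** *For the softmax loss with $K\ge3$, LOSS is polynomial-time equivalent to the existential theory of $\mathbb R_{\exp}$. It is therefore decidable if and only if the first-order theory of $\mathbb R_{\exp}$ is decidable.*

Table 1 collects the consequences for common losses.

Table 1: Complexity of learning sample weights.

| Training loss | FIT | LOSS | Capped LOSS |
|---|---|---|---|
| Logistic or exponential margin loss, any $K$ | P | P | NP-hard |
| Hinge or squared hinge, $K=2$ | P | NP-complete | NP-hard |
| Least squares, $K=2$ | NP-complete | NP-complete | NP-hard |
| Weston–Watkins hinge, $K\ge3$ | NP-complete | NP-complete | NP-hard |
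| Squared hinge, $K\ge3$ | ∃ℝ-complete | ∃ℝ-complete | ∃ℝ-complete |
| Softmax, $K\ge3$ | ∃ℝ-hard | Existential theory of $\mathbb R_{\exp}$ | ∃ℝ-hard |

## 5 Conclusion

Eliminating the sample weights from the lower-level optimality conditions separates the admissible losses into tractable and NP-hard ones. Every tractable loss is a monotone function of the true-class score. The standard smooth multiclass losses lead to ∃ℝ-hard problems, although training with them is convex.

These are worst-case results in growing dimension. They do not cover losses with a kink at the origin, such as the Crammer–Singer loss, or weights that are bounded away from zero. We also leave open whether FIT is ∃ℝ-hard for every differentiable admissible loss that is not a margin loss.

## Appendix: Proofs of Theorems 3.1, 3.2, 4.2 and 4.3

Throughout, $\ell$ is admissible, and constants may depend on $\ell$ and $K$.

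### A.1 Encoding constraints by data

A training point that carries all $K$ labels can supply any multiplier, provided its score is small.

**Lemma A.1.** *There are constants $r_0,\eta_0>0$ such that, whenever $\|s\|\le r_0$, every $\Lambda\in E$ is a sum $\sum_y\Lambda_y$ with $\Lambda_y\in\Gamma_y(s)$ and weights at most $(1+\|\Lambda\|)/\eta_0$. For the softmax loss such a sum exists for every $s$, without the bound on the weights.*

*Proof.* Choose $G_y\in-\partial\ell_y(s)$. By convexity and differentiability at $0$, we have $G_y\to\gamma u_y$ as $s\to0$. The points $\gamma u_y$ are the vertices of a simplex in $E$ with barycenter $0$. For small $s$, the interior of the simplex with vertices $G_y$ therefore contains a ball of fixed radius $\eta_0$ about $0$. Now express $\eta_0\Lambda/(1+\|\Lambda\|)$ in barycentric coordinates.

For softmax, $G_y=\mathbf e_y-\pi$, where $\pi>0$ is the vector of class probabilities at $s$. These points are affinely independent and $\sum_y\pi_yG_y=0$. So $0$ is interior to their simplex for every $s$. ∎

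A *gate* is a pair $(s,g)\in E^2$ with $g\in\Gamma_1(s)$. It is *light* if $g$ can be represented with a weight below one.

A *system* has unknown vectors $s^t,g^t,z^j\in E$. It requires each $(s^t,g^t)$ to be a gate, and it imposes finitely many linear inequalities with integer coefficients on the coordinates of all unknowns. The system is *strict* if all inequalities are strict and homogeneous. It is *weak* if all are non-strict, with constant terms allowed. A scalar unknown is represented by the first coordinate of some $z^j$.

**Lemma A.2.** *Let $R$ be an integer bounding the size and the coefficients of a strict (respectively, weak) system. In time polynomial in $R$, one can build an instance of FIT (respectively, LOSS) with the following properties.*

*(a) If the answer is yes, the system has a solution. If the answer to the capped version is yes, it has a solution with light gates.*

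*(b) If the system has a solution with light gates and all norms at most $R$, then the answers to both versions are yes.*

*(c) For the softmax loss, any solution of the system makes the uncapped answer yes.*

*Proof.* **Step 1: a normal form.** Let $\succ$ mean $>$ in the strict case and $\ge$ in the weak case. Put
$$C_y=\{s\in E:\ s_y\succ s_k\ \ \forall k\ne y\}.$$
A *form* is a rational linear combination of the unknown vectors, plus a constant rational vector of $E$ in the weak case. Its *mass* is the sum of the coefficients of the vectors $s^t$ and $z^j$. We reduce every inequality to conditions $L\in C_y$, where $L$ is a form of mass one.

The functionals $s\mapsto s_k-s_{k+1}$, $k<K$, are a basis of the dual of $E$. Each inequality can therefore be written as
$$\sum_{k=1}^K\big(L^k_k-L^k_{k+1}\big)\succ0,$$
with forms $L^k$, $L^K=0$, and subscripts taken modulo $K$. This holds if and only if a new unknown $z\in E$ satisfies
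$$(L^k-z)_k\succ(L^k-z)_{k+1}\qquad\forall k\in[K].$$
For one direction, add these inequalities. For the other, choose $z$ so that the $K$ differences between the two sides are equal.

Next, let $m$ be any positive integer. An inequality $L_y\succ L_k$ holds if and only if a new unknown $z$ satisfies
$$z\in C_k,\qquad L+mz\in C_y.$$
Indeed, these conditions give $L_y-L_k\succ m(z_k-z_y)\succ0$. Conversely, choose $z\in E$ with $m(z_k-z_y)=(L_y-L_k)/2$ and with $m(z_y-z_l)=1+2\|L\|$ for $l\ne y,k$. We take $m$ large enough that $L+mz$ has positive mass, and divide this form by its mass.

In the weak case, we also add unknowns $o^1,\dots,o^K$ of the same kind as the $z^j$, with intended values $o^k=u_k$. A solution with norms at most $R$ extends to a solution with norms at most $R'$, where $R'$ is polynomial in $R$.

**Step 2: the training set.** Use one feature for each unknown vector. Denote the coordinate vectors by $\mathbf e(s^t)$, $\mathbf e(g^t)$ and $\mathbf e(z^j)$. A classifier assigns values to the unknowns by

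$$g^t=W\mathbf e(g^t),\qquad s^t=W\big(\mathbf e(g^t)+\mathbf e(s^t)\big)+b,\qquad z^j=W\mathbf e(z^j)+b.\tag{A.1}$$

Take $r_0$ rational and put $\delta=r_0/(2R')$. There are two kinds of training samples:

- for each gate, the point $\mathbf e(g^t)+\mathbf e(s^t)$ with label $1$;
- the *absorbing points* $0$, $\delta\mathbf e(s^t)$ and $\delta\mathbf e(z^j)$, each with all $K$ labels, and each such sample repeated $M$ times.

Only the sample of gate $t$ uses the feature $\mathbf e(g^t)$. By (2.2), $g^t$ is the multiplier of this sample, and by (A.1), $s^t$ is its score. So every classifier in $\mathcal T$ yields gates, and every classifier in $\mathcal T^-$ yields light gates.

Conversely, take values of norm at most $R'$ for which all pairs $(s^t,g^t)$ are light gates. Set $b=0$ and define $W$ by (A.1). The scores at the absorbing points have norm at most $2\delta R'=r_0$. Assign multipliers as follows:

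- the sample of gate $t$ receives $g^t$;
- the samples at $\delta\mathbf e(s^t)$ receive the total $(s^t-2g^t)/\delta$;
- the samples at $\delta\mathbf e(z^j)$ receive the total $z^j/\delta$;
- the samples at $0$ receive the negative of the sum of all other multipliers.

This is possible by Lemma A.1, and (2.2) holds. The weights needed at the absorbing points are bounded by a polynomial in $R$. Choose $M$ above this bound, and split each weight among the $M$ copies. Then $(W,b)\in\mathcal T^-$. For softmax, the same construction gives $(W,b)\in\mathcal T$ for arbitrary gates and norms.

**Step 3: the validation set.** By (A.1), a form of mass one without constant term is identically $W\bar x+b$ for a rational point $\bar x$. In the strict case, each condition $L\in C_y$ becomes the validation sample $(\bar x,y)$. This finishes that case.

In the weak case, place $K+1$ validation samples at the point whose score is $o^y$: one with each label, and one more with label $y$. At a score $s$, the first $K$ samples contribute
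$$\sum_{k\ne l}(1-s_k+s_l)_+\ge K(K-1),$$
with equality exactly when all $s_k-s_l\le1$. The last sample contributes zero exactly when $s_y-s_l\ge1$ for all $l\ne y$. So the total is at least $K(K-1)$, with equality exactly when $o^y=u_y$.

For a condition $L\in C_y$, let $r\in E$ be the constant term of $L+u_y$. Since $r=\sum_kr_ku_k$, we replace it by $\sum_kr_ko^k$. The mass remains one because $\sum_kr_k=0$. Add the corresponding validation point with label $y$. When all $o^k=u_k$, its loss is zero exactly when $L\in C_y$.

Put $v=K^2(K-1)$. Then $V\ge v$ for every classifier, with equality exactly when all $o^k=u_k$ and all conditions hold. Together with Step 2, this proves (a)–(c). ∎

The proof of (a) did not use the second equation in (2.2), and (b) and (c) were obtained with $b=0$. The lemma therefore also holds without the intercept. In the systems below, the coefficients come from a fixed finite set of rationals and the bounds on the norms are constants. After clearing denominators, Lemma A.2 gives polynomial-time reductions.

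### A.2 Proof of Theorem 3.1

We begin with the tractable cases. By Theorem 2.2(i), FIT and capped FIT for a nonincreasing margin loss ask whether a point of $\mathcal C$ satisfies finitely many strict homogeneous linear inequalities. By Theorem 2.2(ii), LOSS for a strictly decreasing margin loss asks whether $\mathcal C$ meets the polyhedron $\{V\le v\}$. For an affine margin loss, the cap only adds the inequalities $\lambda_i<\gamma$. Each question is a system of strict and weak linear inequalities of polynomial size, and so it is in P.

For the remaining cases we build a disjunction. A *switch* is a pair of rational affine functions $\psi,\chi$ on $E$ with the following properties.

- (S1) Every gate satisfies $\psi(g)\le0$ or $\chi(s)\ge0$.
- (S2) Some light gate has $\psi(g)>3$ and $\chi(s)<1$.
- (S3) Some light gate has $\psi(g)>-1$ and $\chi(s)<-3$.

**Lemma A.3.** *(a) If $\ell$ is not a nonincreasing margin loss, there is a switch with linear $\psi$ and $\chi$.*

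*(b) If $\ell$ is not a strictly decreasing margin loss, there is a switch.*

*(c) If $\ell$ is a strictly decreasing margin loss that is not affine, there is a pair that satisfies (S2) and (S3), and satisfies (S1) for light gates.*

*Proof.* For (a) and (b), it suffices to find a linear $\psi$ and a nonconstant $\chi$ that satisfy (S1), together with one gate having $\psi(g)>0$. We may scale $g$ to make this gate light. Multiplying $\psi$ by a large integer and $\chi$ by a small positive rational gives (S2). For (S3), take any $s$ with $\chi(s)<-3$ and a sufficiently small weight. There are three cases.

*The loss is not a margin loss.* Then $K\ge3$. If all subgradients of $\ell_1$ were multiples of $u_1$, the subgradient inequality would make $\ell_1$ a function of $s_1$. So by symmetry some gate has $g_2>g_3$. Let $\sigma$ exchange coordinates $2$ and $3$. If $\zeta\in\partial\ell_1(s)$, then $\sigma\zeta\in\partial\ell_1(\sigma s)$, and monotonicity gives $\langle\zeta-\sigma\zeta,s-\sigma s\rangle\ge0$. Thus every gate satisfies

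$$(g_2-g_3)(s_2-s_3)\le0.\tag{A.2}$$

Take $\psi(g)=g_2-g_3$ and $\chi(s)=s_3-s_2$.

*The loss is a margin loss that is not nonincreasing.* Then $\varphi$ has a positive subgradient somewhere. Since $\varphi'(0)<0$, this happens only at positive arguments. Take $\psi(g)=-g_1$ and $\chi(s)=s_1$.

*The loss is a nonincreasing margin loss that is not strictly decreasing.* Then $\varphi$ is constant on $[a,\infty)$ for some integer $a$. Take $\psi(g)=g_1$ and $\chi(s)=a-s_1$. Any gate with $s=0$ has $\psi(g)>0$.

For (c), every gate has $g=\lambda u_1$ with $\lambda=g_1-g_2$. Let $\rho_\infty$ be the infimum of the absolute values of the subgradients of $\varphi$. Since $\varphi$ is not affine, it has a subgradient $-\rho^*$ at some point $t^*$ with $\rho^*>\rho_\infty$. Choose rationals $\theta$ and $\eta>0$ such that
$$\theta-\eta<\rho_\infty<\theta,\qquad\theta+3\eta<\rho^*.$$
Choose an integer $a$ beyond which all subgradients have absolute value below $\theta$. Let $\psi(g)=(g_1-g_2-\theta)/\eta$, and let $\chi$ be a small positive rational multiple of $a-s_1$.

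A light gate with $\lambda>\theta$ has $s_1\le a$, which is (S1). A weight close to one gives (S2) at $s_1=t^*$, and gives (S3) at large $s_1$. ∎

Now take a 3-SAT formula with three literals per clause. Introduce a scalar $\tau$. For each Boolean variable, introduce a scalar $X_t$ and a gate $(s^t,g^t)$ with

$$\psi(g^t)\succ X_t+\tau,\qquad X_t-\tau\succ\chi(s^t).\tag{A.3}$$

Represent a literal by $X_t$ or $-X_t$ according to its sign. For each clause, require that the sum of its literals be $\succ-\frac52\tau$. For FIT, use the linear switch, strict inequalities and $\tau>0$. For LOSS, use weak inequalities and $\tau=1$.

Consider a solution, with light gates in case (c). By (S1) and (A.3), each $X_t$ satisfies $X_t\le-\tau$ or $X_t\ge\tau$. The signs define a truth assignment. A clause with three false literals would have sum at most $-3\tau$, so the assignment satisfies the formula.

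Conversely, take a satisfying assignment. Set $\tau=1$ and $X_t=\pm2$. Use the gate in (S2) for true variables and the gate in (S3) for false ones. Every clause has sum at least $-2$, and all inequalities hold strictly. Lemmas A.2 and A.3 now give all the NP-hardness claims.

It remains to show nonconvexity in (ii). Apply Step 2 of Lemma A.2 with one gate. The gates in (S2) and (S3) both come from trained classifiers. The midpoint of these classifiers has $\psi(g)>1$ and $\chi(s)<-1$. By (S1), it is not in $\mathcal T$. ∎

### A.3 Proof of Theorem 3.2

(i). For a margin loss, the endpoints of $\arg\min\varphi$ divide $\mathbb R$ into at most five cells, each a point or an open interval. While $s_y$ stays in one cell, $\Gamma_y(s)$ is a fixed set: the origin, an open or closed ray, or the line $\mathbb Ru_y$. Guess the cell of each training sample.

For a piecewise linear loss, guess instead a nonempty set of affine pieces for each sample. Require that they attain the maximum, and that $-\Lambda_i$ be a strictly positive combination of their gradients.

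In both cases, (2.2) and the validation condition become a rational system of strict and weak linear inequalities. Its feasibility can be checked in polynomial time.

(ii). Put $G=-\nabla\ell_1$, which is continuous because $\ell_1$ is convex and differentiable. We first show that $G/\|G\|$ is not locally constant on the open set $\{G\ne0\}$.

If $G(s)\ne0$, then $\ell_1\ge\ell_1(s)>\inf\ell_1$ on the halfspace
$$H(s)=\{s'\in E:\ \langle G(s),s'-s\rangle\le0\}.$$
So $G$ has no zero in $H(s)$. Since $\ell$ is not a margin loss, some $G(s^*)$ is linearly independent of $G(0)=\gamma u_1$. The halfspaces $H(0)$ and $H(s^*)$ then intersect. Their union is a connected subset of $\{G\ne0\}$ on which $G/\|G\|$ is not constant. This proves the claim.

Choose $\hat s$ with $G(\hat s)\ne0$ such that $G/\|G\|$ is constant on no neighborhood of $\hat s$. Choose a rational linear functional $A$ and a rational polytope $Q\subset E$, with $\hat s$ in its interior, such that $A(G)>2$ on $Q$. The map $G/A(G)$ is not constant on $Q$. So for some coordinate functional $B_0$, the range of $B_0(G)/A(G)$ on $Q$ is a nondegenerate interval. A suitable rational combination $B$ of $B_0$ and $A$ then satisfies

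$$[\tfrac12,2]\subseteq\{B(G(s))/A(G(s)):\ s\in Q\}.\tag{A.4}$$

We reduce from ETR-INV, which is ∃ℝ-complete [20]. It asks whether equations of the types $X=1$, $X+Y=Z$ and $XY=1$ have a solution with all variables in $[\frac12,2]$. Keep the linear equations and the bounds. Replace each equation $XY=1$ by two gates $(s,g)$ and $(s',g')$ with

$$s=s'\in Q,\qquad A(g)=1,\quad B(g)=X,\qquad A(g')=Y,\quad B(g')=1.$$

Both $g$ and $g'$ are positive multiples of $G(s)$. Hence $X=B(G(s))/A(G(s))=1/Y$.

Conversely, if $XY=1$, choose $s\in Q$ with ratio $X$ by (A.4). Use the weights $1/A(G(s))$ and $Y/A(G(s))$. Both are below one, and all norms are bounded by a constant. Lemma A.2 completes the reduction.

(iii). By quantifier elimination, the relation $\zeta\in\partial\ell_y(s)$ has a fixed quantifier-free description over $\mathbb Q$. Therefore (2.2), with or without the cap, and the validation condition form an existential sentence of polynomial size. ∎

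**Remark A.4.** In the no-instances of LOSS and capped LOSS built above, the infimum of $V$ over the trained classifiers is strictly larger than $v$. Suppose it were not. The function $V$ is convex, piecewise linear and at least $v$. By Hoffman's error bound [21], a sequence of trained classifiers would then approach the polyhedron $\{V=v\}$. The system would have exact gates that violate its linear inequalities by arbitrarily little.

For 3-SAT, the gap between $-3$ and $-\frac52$ would still give a satisfying assignment. For ETR-INV, a subsequence of the scalars and scores would converge. By continuity of $B(G)/A(G)$ near $Q$, the limit would solve the equations. Both conclusions are contradictions.

### A.4 Proof of Theorem 4.2

(i). By Mnëv's theorem [22], in the form given in [23], the following problem is ∃ℝ-hard: given a list of ordered triples, are there points $(X_i,Y_i)$ in the plane for which every listed triple is strictly counterclockwise? After a translation, all coordinates may be assumed positive.

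Introduce positive unknowns $\tau,m^-_{ij},m^+_{ij}$ with
$$m^-_{ij}\tau<X_iY_j<m^+_{ij}\tau.$$
For each listed triple $(i,j,k)$, require
$$m^-_{ij}+m^-_{jk}+m^-_{ki}>m^+_{ji}+m^+_{kj}+m^+_{ik}.$$
These conditions are solvable exactly when the points exist. They are invariant under a common positive scaling. Each nonlinear condition is a comparison $a/d<a'/d'$ of positive unknowns, or equivalently

$$\frac{a+d}{a+2d}<\frac{a'+d'}{a'+2d'}.\tag{A.5}$$

Both sides of (A.5) lie in $(\frac12,1)$.

For either loss in (2.1), a pair $(s,g)\in E^2$ is a gate exactly when, for some $\beta>0$,

$$g_k=-\beta\,\rho(s_1-s_k)\qquad(k\ge2).\tag{A.6}$$

For the squared hinge loss, $\rho(t)=(1-t)_+$ and the weight is $\beta/2$. For softmax, $\rho(t)=e^{-t}$ and the weight is $\beta/\pi_1$. Replace (A.5) by two gates and the strict homogeneous inequalities

$$\begin{gathered}-g_2>a+d,\qquad 0<-g_3<a+2d,\qquad 0<-g_2'<a'+d',\qquad -g_3'>a'+2d',\\ s_1-s_2>s_1'-s_2',\qquad s_1-s_3<s_1'-s_3'.\end{gathered}$$

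Since $\rho$ is nonincreasing, they imply
$$\frac{a+d}{a+2d}<\frac{\rho(s_1-s_2)}{\rho(s_1-s_3)}\le\frac{\rho(s'_1-s'_2)}{\rho(s'_1-s'_3)}<\frac{a'+d'}{a'+2d'}.$$

Conversely, suppose (A.5) holds. Choose $-g_2,-g_3,-g_2',-g_3'$ satisfying the first four conditions and close to $a+d$, $a+2d$, $a'+d'$, $a'+2d'$. Then $r=g_2/g_3$ and $r'=g_2'/g_3'$ satisfy $\frac12<r<r'<1$. Define $s\in E$ by
$$\rho(s_1-s_2)=\frac r{1+r},\qquad\rho(s_1-s_3)=\frac1{1+r},\qquad s_k=s_1\quad(k\ge4).$$
Complete $g$ by (A.6) with $\beta=-g_2-g_3$, and define $(s',g')$ in the same way. The last two inequalities hold because $r<r'$.

The scores are bounded by a constant. Scaling down all scalar unknowns and all vectors $g$ makes every gate light and every norm bounded. Lemma A.2 gives ∃ℝ-hardness. Membership for the squared hinge loss follows from Theorem 3.2(iii).

(ii). We reduce from MAX-CUT, written as a bilinear problem as in [24]. Take a graph on $[n]$ with at least one edge, and a target $k$. Let $D$ be the $m\times n$ matrix with two rows $\pm(\mathbf e_i-\mathbf e_j)^\top$ for each edge $ij$. The maximum of $\theta^\top D\theta'$ over $\theta\in[0,1]^m$ and $\theta'\in[0,1]^n$ is the size of a maximum cut. Choose a rational $\varepsilon>0$ of polynomial size with $2\varepsilon^2\sqrt{mn}\,\|D\|^3\le\frac14$.

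Denote the coordinate vectors of the feature space by $f_*,f_0,f_1,\dots,f_n,a_1,\dots,a_m$. Put
$$x_0=f_0+\sum_{j=1}^nf_j,\qquad d_j=f_j+\varepsilon\sum_{i=1}^mD_{ij}a_i\quad(j\in[n]).$$
The training set contains $x_0$ with label $2$, and the points $\pm a_i$, $\pm d_j$, $-f_*$ with label $1$. The other classes are placed at the origin, where they have no effect. The vectors $x_0,a_i,d_j,f_*$ form a basis. The validation sample has label $2$, and its point $\bar x$ is defined by
$$x_0^\top\bar x=-\varepsilon(k-\tfrac12),\qquad a_i^\top\bar x=1,\qquad d_j^\top\bar x=0,\qquad f_*^\top\bar x=1.$$

Let $W$ be trained, and let $\omega^\top$ be its second row minus its third row. By (A.2) and (A.6), every gate satisfies $g_2-g_3=-\kappa(s_2-s_3)$ for some $\kappa\ge0$. The multiplier of $x_0$ has a nonnegative second coordinate and a nonpositive third coordinate. So (2.2) gives

$$\omega=\mu x_0-\sum_i\kappa_i(a_i^\top\omega)a_i-\sum_j\kappa_j'(d_j^\top\omega)d_j-\kappa_*(f_*^\top\omega)f_*,\tag{A.7}$$

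where $\mu$ and all the $\kappa$'s are nonnegative. Taking the inner product with $f_*$ shows that $f_*^\top\omega=0$.

Write $\omega=\mu x_0+\sum_ir_ia_i+\sum_jq_jd_j$. Put $\theta_i=\kappa_i/(1+\kappa_i)$ and $\theta_j'=\kappa_j'/(1+\kappa_j')$, with diagonal matrices $\Theta,\Theta'$. We have
$$a_i^\top\omega=r_i+\varepsilon(Dq)_i,\qquad d_j^\top\omega=\mu+q_j+\varepsilon\sum_iD_{ij}\,a_i^\top\omega.$$
Hence (A.7) becomes
$$r=-\varepsilon\Theta Dq,\qquad q=-\mu\theta'-\varepsilon^2\Theta'D^\top(I-\Theta)Dq.$$
Since $\varepsilon^2\|D\|^2\le\frac12$, we get $\|q\|\le2\mu\sqrt n$, and then $\|q+\mu\theta'\|\le2\varepsilon^2\|D\|^2\mu\sqrt n$. Also $\bar x^\top\omega=-\varepsilon(k-\frac12)\mu-\varepsilon\theta^\top Dq$. Therefore

$$\Big|\,\bar x^\top\omega-\varepsilon\mu\big(\theta^\top D\theta'-k+\tfrac12\big)\Big|\le\frac{\varepsilon\mu}4.\tag{A.8}$$

If every cut has size at most $k-1$, then $\bar x^\top\omega\le0$. The validation sample is then never classified correctly.

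Now suppose a cut of size at least $k$ exists. Choose positive, polynomially bounded $\kappa_i,\kappa_j'$ with $\theta^\top D\theta'>k-\frac14$. Let $\omega$ solve (A.7) with $\mu=1$ and $\kappa_*=0$. By (A.8), $\bar x^\top\omega>0$.

Both losses are smooth near $0$. On $E_1=\{s\in E:s_1=0\}$, the Hessian $\nabla^2\ell_1(0)$ acts as a scalar $\eta$, with $\eta=2$ for the squared hinge loss and $\eta=1/K$ for softmax. It also preserves the orthogonal complement $\mathbb Ru_1$. Assign the weights $\kappa_i/(2\eta)$ to $\pm a_i$, $\kappa_j'/(2\eta)$ to $\pm d_j$, $t$ to $x_0$, and $Tt$ to $-f_*$.

At $t=0$, the gradients of opposite samples cancel at $W=0$, so $W=0$ is the minimizer. The Hessian of the training objective is positive definite. By the implicit function theorem, the minimizer is $t\dot W+o(t)$, where
$$\dot W+\eta^{-1}\nabla^2\ell_1(0)\,\dot W\Big(\sum_i\kappa_ia_ia_i^\top+\sum_j\kappa_j'd_jd_j^\top\Big)=\gamma u_2x_0^\top-\gamma Tu_1f_*^\top.$$
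Let $u$ be the orthogonal projection of $u_2$ onto $E_1$. Projecting this equation onto $E_1$ and onto $\mathbb Ru_1$ gives
$$\dot W\bar x=\gamma(\bar x^\top\omega)\,u+(\beta_0-\gamma T)\,u_1,$$
where $\beta_0$ does not depend on $T$.

The second coordinate of this vector exceeds coordinates $3,\dots,K$ by $\gamma\bar x^\top\omega>0$. For large $T$, it also exceeds the first coordinate. So $\bar x$ is classified correctly for small $t>0$.

Finally, repeating the samples $\pm a_i,\pm d_j$ polynomially many times brings all weights below one. It does not affect (A.7), so the capped version is NP-hard as well. ∎

### A.5 Proof of Theorem 4.3

For softmax, (2.2) and the condition $V\le v$ form an existential sentence of $\mathbb R_{\exp}$ of polynomial size. This gives one reduction.

For the other, take an existential sentence of $\mathbb R_{\exp}$. Introduce an unknown for each subterm, and remove negations, so that the remaining atoms have the forms $X=0$, $X\ge0$ and $X>0$. With a new unknown $U$, replace $X\ge0$ by $X-U^2=0$ and $X>0$ by $XU^2-1=0$. Express disjunctions by products and conjunctions by sums of squares, again naming all subterms. This yields, in polynomial time, an equisatisfiable list of equations of the types
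$$X=1,\qquad X+Y=Z,\qquad XY=Z,\qquad Y=e^X.$$
Writing each factor as a difference of two positive unknowns, we may replace the third type by the relation "$X>0$, $Y>0$, $XY=Z$".

By (A.6), a softmax gate with $s_2-s_3=U$, $-g_3=Y$ and $-g_2=Z$ exists if and only if
$$Y>0,\qquad Z=Ye^U.$$
Taking $Y=1$ expresses the exponential function. Two gates with $X=e^U$ and $Z=Ye^U$ express the relation "$X>0$, $Y>0$, $XY=Z$". We obtain a weak system that is solvable exactly when the sentence is true. Parts (a) and (c) of Lemma A.2 turn it into an equivalent instance of LOSS.

The statement on decidability follows from the theorem of Macintyre and Wilkie [19] quoted in Section 4. ∎
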